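# The Half-Rank Threshold: Sharp Limits of Bias Correction in Randomized-Subspace Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized-subspace bilevel methods such as BROS see the lower-level Hessian only through its compression to a fresh Haar-random $r$-dimensional subspace of $\mathbb R^m$. We show that this access model has a sharp threshold at $r=m/2$. Put $\omega=m/r$. For $r\le m/2$ and large $m$, the minimax squared error for recovering one Hessian-vector product from $N$ exact compressed products is asymptotic to $(\omega-1)^2/N$. For every fixed ratio $r/m>1/2$, an unbiased branching estimator has error $\mathcal O(N^{-\alpha})$ with $\alpha>1$.

The threshold carries over to bilevel optimization. Suppose that only the lower-level gradient is noisy. Finding an $\varepsilon$-stationary point then takes $\Theta(\varepsilon^{-2})$ oracle calls below half rank and $\mathcal O(\varepsilon^{-1-1/\alpha})$ calls above it. Under the general assumptions of BROS, the optimal complexity for $3\le\omega\le1/\varepsilon$ is $\Theta(\omega^2\varepsilon^{-2})$. Thus the factor $\omega^8$ in its guarantee can be reduced to $\omega^2$ and no further.

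## 1 Introduction

Stochastic bilevel optimization (SBO) models hyperparameter tuning, data reweighting and other tasks in which an outer decision is judged through a trained model. We consider

$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^m}g(x,y),$$

where $g$ is strongly convex in $y$. An output $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$.

**Randomized-subspace hypergradient methods.** SOBA [2] and MA-SOBA [3] solve this problem using Hessian-vector products (HVPs) and Jacobian-vector products (JVPs). To save memory, Zhang, Kong, Zhang and Yuan [1] evaluate these products in a new random subspace at every iteration. Their method, BROS, corrects the bias of the compressed HVP and has a stated complexity of $\mathcal O(\omega^8\varepsilon^{-2})$, with dimension-dependent constants.

> **Limitation 1.** *Removing the bias leaves a variance, and it is not known how much of that variance is necessary.*

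**Lower bounds for SBO.** Noise in the upper gradient forces $\Omega(\varepsilon^{-2})$ calls [5]. Recent work proves that $\Omega(\varepsilon^{-3})$ calls are needed when HVPs are unavailable [6, 7, 8]. These proofs hide information by suppressing it in most oracle samples.

> **Limitation 2.** *These lower bounds do not involve the rank, and they do not measure the information lost by compressing an exact HVP.*

An algorithm could store every answer and choose later queries to cancel earlier errors. We therefore ask: *can any correction scheme beat Monte Carlo averaging?* Our contributions are as follows.

**C1. A sharp threshold for HVP recovery.** The Monte Carlo rate can be beaten if and only if $r/m>1/2$. At and below the threshold we determine the optimal constant, $(\omega-1)^2$.

**C2. A bilevel lower bound with exact HVPs.** For $\omega>2$, every adaptive randomized algorithm needs $\Omega(\omega\varepsilon^{-2}\min\{\omega-2,\varepsilon^{-1}\})$ calls, whatever its memory.

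**C3. Upper bounds on both sides.** We attain $\mathcal O(\omega^2\varepsilon^{-2})$ with dimension-free constants. Above half rank we improve the exponent of $\varepsilon$ on the problem class used in C2.

Table 1 compares the bounds, and Appendix A discusses related work.

**Table 1.** Oracle calls needed for an $\varepsilon$-stationary point.

| Result | HVP access | Noisy oracles | Bound |
|---|---|---|---|
| [6, 7] | none | gradients | $\Theta(\varepsilon^{-3})$ |
| BROS [1] | fresh subspaces | all | $\mathcal O(\omega^8\varepsilon^{-2})$, dimension-dependent |
| Theorem 3(i) | fresh subspaces | all | $\mathcal O(\omega^2\varepsilon^{-2})$ |
| Theorem 2 | fresh, $r<m/2$ | $\nabla_yg$ only | $\Omega(\omega\varepsilon^{-2}\min\{\omega-2,\varepsilon^{-1}\})$ |
| Theorem 3(ii) | fresh, $r>m/2$ | $\nabla_yg$ only | $\mathcal O(\varepsilon^{-1-1/\alpha})$, $\alpha>1$ |

**Notations.** We write $\rho=r/m=1/\omega$, $\mathcal H=\nabla^2_{yy}g$ and $\mathcal J=\nabla^2_{xy}g$. For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $|M|:=\|M\|_F/\sqrt m$. The orthogonal projection onto a subspace $V$ is $\mathrm{pr}_V$. Limits $m\to\infty$ keep the rational number $\rho$ fixed.

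## 2 Hessian-vector recovery from randomized subspaces

We work with a vector lower variable. This is the one-layer, one-column case of [1], so our lower bounds apply to that framework. Throughout, $2\le r<m$.

### 2.1 The fresh-subspace protocol

In each *round* the algorithm first names a point $(x,y)$. A Haar-distributed matrix $O\in\mathbb R^{m\times r}$ with orthonormal columns is then drawn, independently of the past, and revealed. Put $P=\sqrt\omega\,O$ and $\Pi=OO^\top$. The algorithm now makes one or more adaptive *calls*. Each returns, possibly with noise, one of

$$\nabla_xf,\qquad P^\top\nabla_yf,\qquad P^\top\nabla_yg,\qquad P^\top\mathcal HPB,\qquad\mathcal JPB,\qquad P^\top\mathcal J^\top a,$$

where the algorithm chooses the directions $B$ and $a$. We count calls.

This is the access model of [1] with the adjoint JVP added. Among our algorithms, only that of Theorem 3(ii) uses the adjoint JVP.

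### 2.2 A one-call unbiased estimator

Let $\Pi_1$ project onto the first $r_1=\lfloor r/2\rfloor$ columns of $O$, and let $\Pi_2=\Pi-\Pi_1$. For a Hessian $H$, define

$$\mathrm{Nest}(z):=Q_{\rm out}HQ_{\rm in}z,\qquad Q_{\rm in}=\frac m{r_1}\Pi_1,\qquad Q_{\rm out}=\Pi_1+\frac{m-r_1}{r-r_1}\Pi_2.$$

To compute it, query $B=\omega^{-1}P^\top Q_{\rm in}z$ and multiply the answer by $\omega^{-1}Q_{\rm out}P$. Lemma 2 shows that it is unbiased with variance $\mathcal O(\omega^2)$.

### 2.3 Branching recovery above half rank

For $\rho>1/2$, set

$$A_\pm=\frac1{\sqrt2}\left(\frac{\Pi}{\sqrt\rho}\pm\frac{I-\Pi}{\sqrt{1-\rho}}\right),\qquad c_\pm=1-\rho\pm\sqrt{\rho(1-\rho)}.$$

Comparing the four blocks determined by $\Pi$ and $I-\Pi$ gives

$$H=\frac{2\rho-1}{\rho}\,\Pi H\Pi+c_+A_+HA_++c_-A_-HA_-.\tag{1}$$

The first term is observable. The other two are new instances of the recovery problem, with total weight $c_++|c_-|=2\sqrt{\rho(1-\rho)}<1$. Let $q\in(0,1)$ solve $c_+^q+|c_-|^q=1$, and define

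$$\alpha(\rho):=2/q-1>1.$$

For example, $\alpha(0.8)\approx1.75$, and $\alpha(\rho)\to\infty$ as $\rho\to1$.

> **Algorithm 1.** $\mathrm{Branch}(c,M)$ estimates $cMHM^\top z$, given a threshold $h\in(0,1)$.
> 1. Open a new round and obtain $\Pi$.
> 2. If $|c|\le h$, return $cM\,\mathrm{Nest}(M^\top z)$.
> 3. Otherwise obtain $v=\Pi H\Pi M^\top z$ with one call, and return
> $$\tfrac{2\rho-1}{\rho}\,cMv+\mathrm{Branch}(cc_+,MA_+)+\mathrm{Branch}(cc_-,MA_-).$$

The estimate of $Hz$ is $\mathrm{Branch}(1,I)$.

## 3 Complexity analysis

### 3.1 Assumptions

The first two assumptions are those of [1], with an explicit bound on the initialization.

> **Assumption 1 (Regularity).** The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are Lipschitz with constants $L_{f,1}$, $L_{g,1}$ and $L_{g,2}$. Each $g(x,\cdot)$ is $\mu_g$-strongly convex, and $\|\nabla_yf(x,y^*(x))\|\le L_{f,0}$. Both $\Phi(0)-\inf\Phi$ and $\|y^*(0)\|$ are at most $\Delta$.

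> **Assumption 2 (Oracles).** Conditionally on earlier rounds and on $P$, the oracles are unbiased. Gradient oracles have variance at most $\sigma^2$. Product oracles have variance at most $\sigma^2$ times the squared norm of the direction.

The third assumption isolates the effect of compression. It holds for a deterministic $f$ and sample losses $g(x,y)+\langle\nu,y\rangle$.

> **Assumption 3 (Noise only in the lower gradient).** Every oracle other than $P^\top\nabla_yg$ is exact.

### 3.2 Complexity results

Fix a unit vector $z$ and let

$$\mathcal C_m=\{H=H^\top:\ \|H\|\le3,\ |H|\le1\},\qquad\mathcal R_m(N)=\inf\ \sup_{H\in\mathcal C_m}\mathbb E\|\hat h-Hz\|^2.$$

The infimum runs over all algorithms that output $\hat h$ after at most $N$ exact HVP calls. Adding $4I$ to every matrix gives an equivalent problem with well-conditioned positive definite Hessians.

> **Theorem 1 (Half-rank threshold).**
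>
> (i) If $\rho\le1/2$, then
> $$\frac{(\omega-1)^2}{N+(\omega-1)^2}\le\liminf_{m\to\infty}\mathcal R_m(N)\le\limsup_{m\to\infty}\mathcal R_m(N)\le\frac{(\omega-1)^2+o(1)}N,$$
> where $o(1)\to0$ as $N\to\infty$.
>
> (ii) If $\rho>1/2$, then for every $m$ and $N\ge1$ there is an unbiased estimator, using at most $N$ calls, such that
> $$\mathbb E\|\hat h-Hz\|^2\le C_\rho\|H\|^2N^{-\alpha(\rho)}\quad\text{for all symmetric }H.$$

> **Theorem 2 (Bilevel lower bound).** There are absolute constants $c,\varepsilon_0>0$, and absolute values of the constants in Assumptions 1–2, for which the following holds. Let $\omega>2$, $\varepsilon\le\varepsilon_0$ and $m\ge m_0(\omega,\varepsilon)$. Suppose an algorithm returns an $\varepsilon$-stationary point for every problem satisfying Assumptions 1–3. Then on one such problem its expected number of calls is at least
> $$c\,\omega\,\varepsilon^{-2}\min\{\omega-2,\ \varepsilon^{-1}\}.$$

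> **Theorem 3 (Bilevel upper bounds).** Let $\varepsilon\le1$.
>
> (i) Under Assumptions 1–2, $C\omega^2\varepsilon^{-2}$ calls suffice. This also holds in the multilayer matrix setting of [1], with $\omega=\max_\ell m_\ell/r_\ell$.
>
> (ii) Under Assumptions 1–3 with $\rho>1/2$, an expected number $C_\rho\,\varepsilon^{-1-1/\alpha(\rho)}$ of calls suffices.
>
> Here $C$ depends only on the constants in the assumptions, and $C_\rho$ depends also on $\rho$.

**Why the threshold is one half.** Every query contains a direction that has never been queried before. A change in $Hz$ can be concealed from that query by changing $H$ on the new direction. The compensating change is $\rho/(1-\rho)$ times as large as the original one. Later queries may target it, which requires further compensation. This cascade avoids amplification exactly when $\rho\le1/2$.

The transition is discontinuous. The limiting value of $N\mathcal R_m(N)$ is $1$ at $\rho=1/2$ and $0$ at every larger ratio.

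**Consequences for BROS.** For $3\le\omega\le1/\varepsilon$, Theorems 2 and 3(i) give the optimal dimension-free complexity $\Theta(\omega^2\varepsilon^{-2})$. Within the protocol, no choice of probes, control variates or optimizer improves this order. The default ratio $\rho=1/4$ in the experiments of [1] lies below the threshold.

**Scope.** The lower bounds need high dimension and fresh random subspaces. An algorithm allowed to choose its subspaces could recover $Hz$ exactly from $\mathcal O(\omega^2)$ pairs of coordinate blocks. Algorithm 1 is designed to save calls, and we make no claim about its memory use.

## 4 Conclusion and future work

Fresh random subspaces impose the Monte Carlo rate on HVP recovery exactly when they retain at most half of the dimensions. This determines the optimal projection factor for bilevel optimization in the protocol of BROS. Two questions remain open: the optimal exponents above half rank, and the bilevel complexity under Assumption 3 at exactly $r=m/2$.

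## Appendix A. Related work

**Compressed Hessians.** Subspace Newton methods [12] use a compressed Hessian directly. The problem of recovering the full Hessian action for a bilevel recursion comes from [1], the closest earlier work. Our estimator Nest is a two-stage form of Horvitz–Thompson weighting. The role of the total absolute weight in (1) parallels its role in quasiprobability sampling [14]. We know of no earlier statement of the half-rank threshold.

**Matrix-vector lower bounds.** Conditioning a random matrix on adaptive products is an established method [9, 10, 11]. In those papers a query reveals a whole product. Here it reveals a random projection of the product, and Lemma 3 tracks the part left undetermined.

**Bilevel lower bounds.** Hidden chains and bounded reparametrizations of queries come from [4, 5]. Passing a bounded correction through a scalar lower coordinate is the device of [6, 7]. Releasing the links of an outer chain through a shared inner block appears in [8]. Our instance uses these ideas with a different source of hardness, a fixed random Hessian in place of rare informative samples.

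**Upper bounds.** Lemma 6 is a standard perturbation analysis of the SOBA recursion [2]. Tracking a gradient by integrating HVPs along a path follows [13].

## Appendix B. Theoretical analysis

### B.1 Proof roadmap

- **Step 1 (estimation).** Lemmas 1–2 give the moment bounds used by our estimators.
- **Step 2 (information).** Lemma 3 constructs perturbations that leave every oracle answer unchanged. Both lower bounds rest on it.
- **Step 3 (hard instance).** Lemmas 4–5 build a bilevel problem that requires $\Theta(1/\varepsilon)$ successive recoveries.
- **Step 4 (optimization).** Lemma 6 turns accurate directions into a stationary point.

We write $o_P(1)$ for a quantity tending to zero in probability as $m\to\infty$, uniformly over strategies, with all other numerical parameters fixed.

### B.2 Supporting lemmas

**Lemma 1 (Haar fluctuations).** *Let $\Pi$ be a Haar projection of rank $\rho m$ in $\mathbb R^m$, with $m\ge2$. For fixed matrices $M,M'$ of the same shape with $m$ rows,*

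$$\mathbb E\langle M,(\Pi-\rho I)M'\rangle^2\le\|M\|_F^2\|M'\|_F^2/m.$$

*Proof.* The entries $\Pi_{11}$ and $\Pi_{12}$ are uncorrelated. Their variances are $2\rho(1-\rho)/(m+2)$ and $m\rho(1-\rho)/((m-1)(m+2))$; see the proof of [1, Lemma 3]. Both are at most $1/m$, so rotation invariance proves the claim for single columns. Sum over columns using Minkowski's inequality and Cauchy–Schwarz. ∎

**Lemma 2 (Moments of Nest).** *Under Assumption 2, Nest is unbiased and*

$$\mathbb E\|\mathrm{Nest}(z)\|^2\le(6\omega^2\|H\|^2+12\omega\sigma^2)\|z\|^2.$$

*The same holds blockwise for multilayer matrices with independent projectors, with $\omega$ the largest ratio. In the vector case with an exact oracle, every unit vector $u$ also satisfies*

$$\operatorname{Var}\langle u,\mathrm{Nest}(z)\rangle\le C_\rho\|H\|^2\|z\|^2/m.\tag{2}$$

*Proof.* Given $\Pi_1$, the projection $\Pi_2$ is Haar on $\ker\Pi_1$. Hence

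$$\mathbb E[Q_{\rm out}\mid\Pi_1]=I,\quad\mathbb E[Q_{\rm out}^2\mid\Pi_1]\preceq2\omega I,\quad\mathbb EQ_{\rm in}=I,\quad\mathbb EQ_{\rm in}^2\preceq3\omega I.$$

These relations give unbiasedness and the first term of the bound. The noise term follows from $\mathbb E\|B\|^2\le3\|z\|^2$ and $\|\omega^{-1}Q_{\rm out}P\|^2\le4\omega$. For several layers, condition on all the projections $\Pi_1$ at once.

For (2), write the error as $(Q_{\rm out}-I)HQ_{\rm in}z+H(Q_{\rm in}-I)z$. Apply Lemma 1 to the second term. Apply it conditionally to the first term on $\ker\Pi_1$, which has dimension at least $m/2$. ∎

**A Gaussian recovery game.** Fix a subspace $E_0\subset\mathbb R^m$ of bounded dimension and numbers $\delta>0$, $\delta_0\ge0$ and $\eta\in[0,1]$. The hidden objects $\theta$ and $W$ are independent and supported on $E_0^\perp$. In an orthonormal basis of that space, $\theta\sim N(0,I/m)$, and $W$ is a GOE matrix with off-diagonal variance $1/m$ and diagonal variance $2/m$. We use the standard facts that $\|\theta\|\to1$, $|W|\to1$ and $\|W\|\to2$ in probability.

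In each round, a player first chooses $\pi\in E_0^\perp$, $b\in\mathbb R^m$ and $\beta\in\mathbb R$ with

$$\|\pi\|\le1,\qquad\|b\|\le\delta,\qquad|\beta|\le\delta_0.$$

The player then sees a fresh $O$ and makes one or more calls of two kinds.

- A *product call* at $v\in\operatorname{range}O$ returns $O^\top\big(W(I-\pi\pi^\top)v+\langle b,v\rangle\theta\big)$.
- A *gradient call* returns $O^\top(\eta W\pi+\beta\theta+\nu)$, with a fresh $\nu\sim N(0,I/m)$.

Let $V$ be the span of $E_0$ and all vectors $\pi,b,v$ named so far. The player is always told $\mathrm{pr}_V\theta$ and $\mathrm{pr}_VW\mathrm{pr}_V$. The total number of calls is bounded independently of $m$. Calls are *charged* from the first round with $(b,\beta)\ne0$ onward.

**Lemma 3 (Invisible perturbations).** *Suppose that at most $n$ calls are charged, and that one of the following holds:*

- *(G1) $\omega\ge2$, every $b$ lies in $E_0$, and $\mu:=\delta/(\omega-1)$;*
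- *(G2) $\omega>2$ and $\mu:=\delta/\sqrt{\omega(\omega-2)}$.*

*Put $\iota=n(\mu^2+\rho\delta_0^2)>0$. Every vector $\hat\theta$ and every unit vector $u$ computed by the player satisfy*

$$\|\hat\theta-\theta\|^2\ge\frac1{1+\iota}-o_P(1),\qquad|\langle u,\theta\rangle|\le\sqrt\iota+o_P(1).$$

*Proof.* Let $\lambda=\rho/(1-\rho)\le1$, and write $v^\circ=v-\mathrm{pr}_{E_0}v$.

**Step 1: the invariants.** As $V$ grows, we extend a linear map $X:V\to\mathbb R^{m\times m}$ determined by the transcript. It will satisfy

$$|sI+X(v)|^2\le(1+o_P(1))\,(s^2+\mu^2\|v^\circ\|^2)\quad\text{for all }s\in\mathbb R,\ v\in V,\tag{3}$$

and, for every product call,

$$O^\top\big(\langle b,v\rangle I+X((I-\pi\pi^\top)v)\big)=0.\tag{4}$$

Start with $X=0$ on $E_0$. When $\pi$ and $b$ are named, extend $X$ by zero on the new orthogonal directions. This preserves (3).

**Step 2: extension across a round.** The spaces $V$ and $\mathcal M=\operatorname{span}(I,X(V))$ have bounded dimension and are fixed before $\Pi$ is drawn. Apply Lemma 1 to orthonormal bases of both. The bilinear forms induced by $\Pi-\rho I$ on $V$ and on $\mathcal M$ then have norm $o_P(1)$. This has two consequences.

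First, take any $v\in\operatorname{range}\Pi$ and write $v=v_V+v^\perp$ with $v_V=\mathrm{pr}_Vv$. Then

$$\|v_V\|^2\le\|\mathrm{pr}_V\Pi\,\mathrm{pr}_V\|\,\|v\|^2\le(\rho+o_P(1))\|v\|^2.$$

Therefore, simultaneously for all such $v$,

$$\|v_V\|^2\le(\lambda+o_P(1))\|v^\perp\|^2.\tag{5}$$

Second, the matrix $D=(\Pi-\rho I)/(1-\rho)$ satisfies $O^\top D=O^\top$ and $D^2=\lambda I+(1-\lambda)D$. Expanding the square gives, for all $M,M'\in\mathcal M$,

$$|M+DM'|^2\le(1+o_P(1))\,(|M|^2+\lambda|M'|^2).\tag{6}$$

Let $U$ be the span of this round's product queries. By (5), the map $v\mapsto v^\perp$ is injective on $U$, outside an event of vanishing probability which we discard. For $v\in U$ define

$$M_v=\langle b,v_V\rangle I+X((I-\pi\pi^\top)v_V)\in\mathcal M,\qquad X(v^\perp):=-DM_v.$$

Since $b,\pi\in V$, the left side of (4) equals $O^\top(M_v-DM_v)=0$.

By (3),

$$|M_v|^2\le(1+o_P(1))\big(\langle b,v_V\rangle^2+\mu^2\|v_V^\circ\|^2\big)\le(1+o_P(1))\,\Gamma\|v_V\|^2.$$

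In case (G1) we may take $\Gamma=\delta^2$, because $b\in E_0$ and $\mu\le\delta$. In case (G2) we take $\Gamma=\delta^2+\mu^2$. In both cases $\lambda^2\Gamma=\mu^2$, so (5) gives

$$\lambda|M_v|^2\le(1+o_P(1))\,\mu^2\|v^\perp\|^2.$$

Together with (6), this proves (3) on the enlarged space.

**Step 3: total size.** From now on $V$ is the final space, with orthonormal basis $(v_i)$. The map $X$ is zero before the first charged round, and each later product call raises its rank by at most one. By (3), its norm is at most $\mu+o_P(1)$.

For the $k$-th gradient call put $G_k=\Pi(\beta I+\eta X(\pi))$, using the data of its round. This matrix vanishes if the call is uncharged. Otherwise $\beta I+\eta X(\pi)$ belongs to that round's $\mathcal M$, so $|G_k|^2\le\rho(\delta_0^2+\mu^2)+o_P(1)$. Hence

$$\sum_i|X(v_i)|^2+\sum_k|G_k|^2\le\iota+o_P(1).\tag{7}$$

**Step 4: symmetric perturbations.** The subspace

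$$E=\{e:\ e\perp V\ \text{ and }\ X(v)e\perp V\text{ for all }v\in V\}$$

has bounded codimension. For $e\in E$, let $Y_e$ be the matrix $v\mapsto X(\mathrm{pr}_Vv)e$, and consider the perturbation

$$\Delta\theta=e,\qquad\Delta W=Y_e+Y_e^\top,\qquad\Delta\nu_k=-G_ke.$$

For $v\in V$ we have $\Delta Wv=X(v)e$. Thus $\Delta W$ is supported on $E_0^\perp$, and $\mathrm{pr}_V\Delta W\mathrm{pr}_V=0$. By (4) and the definition of $G_k$, this perturbation changes no answer.

Equip the hidden variables with the squared norm $\|\theta\|^2+\frac12\|W\|_F^2+\sum_k\|\nu_k\|^2$. In this Euclidean structure their prior is $N(0,I/m)$. Since $\langle Y_e,Y_e^\top\rangle=0$, the perturbation attached to a unit vector $e$ has squared norm $1+c(e)$, where

$$c(e)=\sum_i\|X(v_i)e\|^2+\sum_k\|G_ke\|^2.$$

**Step 5: the posterior.** Each answer is linear in the hidden variables, with coefficients determined by the preceding transcript and independent randomness. By successive Gaussian conditioning, the posterior is Gaussian with covariance $m^{-1}\mathrm{pr}_{\mathcal K}$, where $\mathcal K$ is the common kernel of the measured functionals.

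The perturbations of Step 4 lie in $\mathcal K$. So for unit $e\in E$, the posterior variance of $\langle\theta,e\rangle$ is at least $1/(m(1+c(e)))$. By (7), the sum of $c(e)$ over an orthonormal basis of $E$ is at most $m(\iota+o_P(1))$. Jensen's inequality now shows that the posterior covariance $\Sigma$ of $\theta$ satisfies

$$\operatorname{tr}\Sigma\ge(1+\iota)^{-1}-o_P(1),\qquad\Sigma\preceq I/m.$$

Let $\bar\theta$ be the posterior mean, and project $\theta-\bar\theta$ orthogonally to $\hat\theta-\bar\theta$. The squared norm of this projection is at most $\|\theta-\hat\theta\|^2$. It has conditional mean at least $\operatorname{tr}\Sigma-1/m$ and conditional variance at most $2/m$. This proves the first claim.

For the second claim, apply the first to $\hat\theta=\pm\sqrt\iota\,u$, and use $\|\theta\|^2=1+o_P(1)$ and $(1+\iota)^{-1}\ge1-\iota$. ∎

**A chain with hidden keys.** Fix the following smooth functions.

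- The function $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
- The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,2]$ and equals $1$ on $[3,\infty)$.
- The function $\phi(s)$ equals $e^{-1/(s-1)}$ for $s>1$ and $0$ otherwise.
- The function $\zeta(s)=15(2+\arctan s)$ satisfies $\zeta>6$ and $\zeta'>0$, with $\zeta'\ge3$ on $[-2,2]$.

For $R\ge1$ put $\mathrm{cut}_R(v)=\chi(\|v\|/R)\,v$. This map has norm at most $2R$, and its first three derivatives are bounded independently of $R$ and of the dimension. Let $\mathrm{hub}_R$ be the Huber function, which vanishes at $0$ and whose gradient is the projection onto the ball of radius $R$.

Write $p=(\xi_1,\dots,\xi_T,w)$ with $\xi_i\in\mathbb R^d$. Take unit vectors $u_i\in\mathbb R^d$ and *keys* $\theta_i$ in the space of $w$ such that

$$\|[\theta_1,\dots,\theta_T]\|\le2,\qquad\|\theta_i\|\ge1/2.\tag{8}$$

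Set $s_0=4$, $s_i=\langle u_i,\mathrm{cut}_R(\xi_i)\rangle$ and $\kappa_i=\langle\theta_i,\mathrm{cut}_{R_0}(w)\rangle$. Define

$$\gamma=\mathrm{cut}_1\Big(\big(\psi(s_{i-1})-\mathbf 1_{i<T}\,\psi(s_i)\big)_{i=1}^T\Big),\qquad\kappa=\sum_i\gamma_i\kappa_i,\qquad\Lambda=\sum_i\gamma_i^2\,\psi(\kappa_i)\,\zeta(s_i),$$

$$F(p)=\sum_i\mathrm{hub}_R(\xi_i)+\mathrm{hub}_{R_0}(w)-A_0\sum_i\phi(s_i)\zeta(s_{i-1})-\Lambda,\qquad\Psi=F-20\kappa.$$

The vector $\gamma$ selects the first unfinished link. The term $\kappa$ pulls $w$ toward the key of that link. Only after $w$ matches the key does $\Lambda$ reveal the link's direction.

**Lemma 4 (Geometry of the chain).** *There are absolute constants $R_0,A_0,R,C$ such that:*

1. *$\kappa$ and its first three derivatives are bounded by $C$;*
2. *$\nabla F$ is $C$-Lipschitz, $\|\nabla F\|\le C\sqrt T$, and $\Psi(0)-\inf\Psi\le CT$;*
3. *$\|\nabla\Psi(p)\|\ge1$ whenever $s_T\le1$.*

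*Proof.* **Step 1: constants and smoothness.** The vector inside $\mathrm{cut}_1$ is a difference of two maps whose components each depend on a separate block. Its first three derivatives are therefore bounded independently of $T$, both in $s$ and in $\xi$. The same holds for $\gamma$, and $\|\gamma\|\le2$.

The product rule and (8) now bound $\kappa$ and its derivatives. They also bound $\Lambda$ and its derivatives, using $|\sum_ia_ib_ic_i|\le\|a\|\|b\|\|c\|_\infty$. Choose the constants in the following order.

- The bound on $\|\nabla_w(\Lambda+20\kappa)\|$ does not depend on $R_0$. Take $R_0$ to exceed it by $1$.
- Let $B_0$ bound every $|\partial_{s_i}(\Lambda+20\kappa)|$. Take $A_0$ so that $6A_0\phi'\ge B_0+4$ on $[2,3]$ and $A_0\phi(3)\zeta'\ge B_0+4$ on $[-B_0-1,3]$.
- The $\xi_i$-gradient of the non-Huber part of $\Psi$ has a bound independent of $R$. Take $R$ to exceed it by $1$.

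The sum $\sum_i\phi(s_i)\zeta(s_{i-1})$ has $T$ bounded terms, bounded block gradients and a block tridiagonal Hessian with bounded blocks. Claims 1 and 2 follow.

**Step 2: the shape of a near-stationary point.** Suppose $s_T\le1$ and $\|\nabla\Psi(p)\|<1$. The choice of radii forces $\|w\|<R_0$ and $\|\xi_i\|<R$. With the convention $\phi(s_{T+1})=0$, the derivative along $u_i$ is then

$$d_i=s_i-A_0\phi'(s_i)\zeta(s_{i-1})-A_0\phi(s_{i+1})\zeta'(s_i)-\partial_{s_i}(\Lambda+20\kappa).$$

Since $d_i>-1$, we have $s_i>-B_0-1$. By the choice of $A_0$, we would have $d_i\le-1$ if $s_i\in[2,3]$, and also if $s_i\le3<s_{i+1}$. Hence there is $j\le T$ such that $s_i>3$ for $i<j$ and $s_i<2$ for $i\ge j$.

**Step 3: contradiction.** Near $p$, the vector $\gamma$ is the $j$-th basis vector. Therefore

$$\nabla_w\Psi=w-\big(20+\psi'(\kappa_j)\zeta(s_j)\big)\theta_j.$$

Pairing with $\theta_j$ gives $\kappa_j\ge20\|\theta_j\|^2-\|\theta_j\|>3$. Thus $\psi(\kappa_j)=1$, and $d_j\le s_j-\zeta'(s_j)\le-1$ because $s_j<2$. This is a contradiction. ∎

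**The bilevel instance.** Let $y=(t,p)\in\mathbb R\times\mathbb R^{m-1}$, $x\in\mathbb R^{m-1}$ and $T=\lfloor\tau^{-2}\rfloor$. Let $W$ be symmetric with $\|W\|\le3$, and put $\ell(w)=(1+\|w\|^2)^{-1/2}$. Define

$$\begin{aligned}f(x,y)&=\tau^2F(p/\tau)+20t,\\ g(x,y)&=\tfrac12\|y\|^2-\langle x,p\rangle+\tfrac\eta2\,\ell(w)\,w^\top Ww+\tau^3\,\mathrm{cut}_1(t/\tau)\,\kappa(p/\tau).\end{aligned}\tag{9}$$

Note that $g$ does not involve $u_T$.

**Lemma 5 (Regularity of the instance).** *There are absolute constants $\eta,\tau_0\in(0,1)$ such that, for $\tau\le\tau_0$, the pair (9) satisfies Assumption 1 with absolute constants. Moreover, writing $y^*=(t^*,p^*)$,*

$$s_T(p^*(x)/\tau)\le1\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge\tau/2.$$

*Proof.* The $k$-th derivative of $\ell$ has norm $\mathcal O((1+\|w\|)^{-1-k})$. So $\ell(w)\,w^\top Ww$ has bounded second and third derivatives. The last term of $g$ has second derivative $\mathcal O(\tau)$ and third derivative $\mathcal O(1)$.

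For small $\eta$ and $\tau_0$ it follows that $\frac12I\preceq\mathcal H\preceq2I$ and that $\nabla g$ and $\nabla^2g$ are Lipschitz. By Lemma 4, $\nabla f$ is Lipschitz and $\|\nabla f\|\le20+C\tau\sqrt T\le20+C$.

The equation $\partial_tg=0$ reads $t+\tau^2\,\mathrm{cut}_1'(t/\tau)\,\kappa(p/\tau)=0$. It gives $|t^*|\le C\tau^2<\tau$, and hence $t^*=-\tau^2\kappa(p^*/\tau)$. Thus

$$\Phi(x)=\tau^2\,\Psi(p^*(x)/\tau).$$

Since $y^*(0)=0$, the initial gap is at most $C\tau^2T\le C$. Finally, the Jacobian of $p^*$ is a principal block of $\mathcal H^{-1}$, so it is at least $\frac12I$. Apply Lemma 4(3). ∎

For the upper bounds, define

$$D_x=\nabla_xf-\mathcal Jz,\qquad D_y=\nabla_yg,\qquad D_z=\mathcal Hz-\nabla_yf.$$

Let $z^*(x)$ solve $D_z=0$ at $(x,y^*(x))$. Starting from zero, run

$$x^{k+1}=x^k-a\hat D_x^k,\qquad y^{k+1}=y^k-\hat D_y^k/L_{g,1},\qquad z^{k+1}=z^k-\hat D_z^k/L_{g,1}.$$

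Let $e_k$ be the joint norm of the errors in the three estimated directions. Put

$$Y_k=\|y^k-y^*(x^k)\|,\qquad Z_k=\|z^k-z^*(x^k)\|,\qquad\Delta_k=(x^{k+1}-x^k,\ y^{k+1}-y^k).$$

**Lemma 6 (Inexact recursion).** *Under Assumption 1 there are $a,C_1>0$, depending only on its constants, such that on every sample path*

$$S:=\sum_{k<K}\big(\|\nabla\Phi(x^k)\|^2+Y_k^2+Z_k^2+\|\Delta_k\|^2\big)\le C_1\Big(1+\sum_{k<K}e_k^2\Big).$$

*Proof.* By [1, Lemmas 2 and 7], the maps $y^*$, $z^*$ and $\nabla\Phi$ are Lipschitz, $z^*$ is bounded, and $\|D_x-\nabla\Phi(x^k)\|\le C(Y_k+Z_k)$ at iterate $k$. Write $d_k=\|\hat D_x^k\|$ and $c_0=\mu_g/L_{g,1}$. Contraction of the gradient steps gives

$$Y_{k+1}\le(1-c_0)Y_k+C(e_k+ad_k),\qquad Z_{k+1}\le(1-c_0)Z_k+C(Y_k+e_k+ad_k).$$

Taking $\ell_2$ norms in $k$ yields

$$\sum(Y_k^2+Z_k^2)\le C\Big(1+\sum e_k^2+a^2\sum d_k^2\Big).$$

For small $a$, smoothness of $\Phi$ gives

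$$\Phi(x^{k+1})\le\Phi(x^k)-\tfrac a2\|\nabla\Phi(x^k)\|^2-\tfrac a4d_k^2+Ca\,(Y_k^2+Z_k^2+e_k^2).$$

Sum over $k$ and insert the previous bound. Fix $a$ small enough to absorb the resulting term $Ca^3\sum d_k^2$. The proof is completed by $\|\Delta_k\|\le ad_k+C(Y_k+e_k)$. ∎

### B.3 Main theorems

#### Proof of Theorem 1

**Step 1: the lower bound.** Play the game with $E_0=\operatorname{span}(z)$, $b=z$, $\pi=0$, $\delta=1$ and $\beta=\delta_0=0$. For fixed $c\in(0,1)$ set

$$H=c\,(W+\theta z^\top+z\theta^\top).$$

Then $Hz=c\theta$, and $H\in\mathcal C_m$ with probability tending to one. A product call simulates an HVP call, because the player is told $\langle\theta,v\rangle$. Case (G1) of Lemma 3 gives

$$\liminf_m\mathcal R_m(N)\ge\frac{c^2}{1+N/(\omega-1)^2}.$$

Let $c\to1$.

**Step 2: attaining the constant.** All estimates in this step are uniform over $\mathcal C_m$. We use the fact that a bounded quadratic form in a uniform unit vector has variance $\mathcal O(1/m)$.

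Use one call to obtain $\bar h=o^\top Ho$, where $o$ is the first column of $O$. It suffices to estimate $H'z$ for $H'=H-\bar hI$, whose products can be simulated. We have

$$\|H'\|\le6,\qquad\operatorname{tr}(H')/m=o_P(1),\qquad|H'|^2\le1+o_P(1).$$

For large $N$, put $N_1=\lceil\sqrt N\rceil$ and $N_0=N-2N_1-1$. In $N_0$ new rounds compute $Q_kH'Q_kz$, where $Q_k=\omega\Pi_k$. Let $\bar Q$ be the average of $Q_k-I$. Using $N_1$ further rounds of Nest for each, form averaged estimates $\hat h_0$ of $H'z$ and $\hat h_1$ of $H'\bar Qz$. Return

$$\frac1{N_0}\sum_kQ_kH'Q_kz-\bar Q\hat h_0-\hat h_1.$$

With $\Xi_k=(Q_k-I)H'(Q_k-I)z$, the error is

$$\frac1{N_0}\sum_k\Xi_k+\bar Q(H'z-\hat h_0)+(H'\bar Qz-\hat h_1).$$

Since $\mathbb E\bar Q^2=(\omega-1)I/N_0$, Lemma 2 bounds the mean square of the last two terms by $C_\rho/(N_0N_1)=o(1/N)$.

Given $\bar h$, the vectors $\Xi_k$ are i.i.d. By [1, Lemma 3(ii)], every symmetric $A$ satisfies

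$$\mathbb E[Q_kAQ_k]=\frac{m(mr+m-2)\,A+m(m-r)\operatorname{tr}(A)\,I}{r(m-1)(m+2)}.$$

Hence $\|\mathbb E[\Xi_k\mid\bar h]\|=o_P(1)$.

For the second moment, write $(Q_k-I)z=\sqrt{\omega-1}\,e+o_P(1)$, where $e$ is the direction of the component of $\Pi_kz$ orthogonal to $z$. The vector $e$ is uniform on the unit sphere of $z^\perp$. So $\|H'e\|^2\le1+o_P(1)$, and the components of $H'e$ along $z$ and $e$ are $o_P(1)$.

Given $\Pi_kz$, the projection $\Pi_k$ preserves $\operatorname{span}(z,e)$ and is Haar of rank $r-1$ on its orthogonal complement. Lemma 1 therefore gives

$$\|(Q_k-I)H'e\|^2\le\omega-1+o_P(1).$$

All these variables are bounded, so $\limsup_m\mathbb E\|\Xi_k\|^2\le(\omega-1)^2$. This proves (i).

**Step 3: the branching estimator.** Let $\rho>1/2$. If $N\ge m^2$, measure $o^\top Ho$ in $m^2$ rounds. The matrices $oo^\top$ span the symmetric matrices almost surely, so $H$ is recovered exactly. If $N\le2|c_-|^{-q}$, use Nest.

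Otherwise run Algorithm 1 with $h$ defined by $2(|c_-|h)^{-q}=N$. The recursion tree is deterministic and has depth $\mathcal O_\rho(\log N)$. Its leaf weights satisfy

$$\sum|c|^q=1,\qquad|c_-|h<|c|\le h.$$

So the tree has at most $N$ nodes, and $\sum c^2\le h^{2-q}\le C_\rho N^{-\alpha}$.

By (1), the total error is the sum of the leaf errors. Given the projectors at the internal nodes, these errors are independent and centered. The estimator is therefore unbiased. Applying (2) to each row of $M$ gives

$$\mathbb E\|\hat h-Hz\|^2\le C_\rho\|H\|^2\sum_{\rm leaves}c^2\,\mathbb E\big[|M|^2\|M^\top z\|^2\big].$$

The law of $M$ is invariant under orthogonal conjugation, so the last expectation equals $\mathbb E|M|^4$. Since

$$A_\pm^2=I+\frac{1-2\rho}{2\rho(1-\rho)}(\Pi-\rho I),$$

Lemma 1 gives $\mathbb E[\,|MA_\pm|^4\mid M]\le(1+C_\rho/m)|M|^4$. The depth is $\mathcal O_\rho(\log m)$ because $N<m^2$. Hence $\mathbb E|M|^4\le C_\rho$ at every leaf, which proves (ii). ∎

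#### Proof of Theorem 2

**Step 1: the random instance.** Use (9) with $\tau=4\sqrt\varepsilon$. Let $E_0$ consist of the coordinates $(t,\xi_1,\dots,\xi_T)$. For a sufficiently large absolute constant $C_2$, set

$$\delta=C_2\tau,\qquad\delta_0=C_2\tau^2,\qquad\mu^2=\frac{\delta^2}{\omega(\omega-2)},$$

$$n=\frac1{4R_0^2(\mu^2+\rho\delta_0^2)},\qquad d=\lceil16R^2T(Tn+1)\rceil.$$

None of these depends on $m$, and

$$Tn\ge c\,\omega\,\varepsilon^{-2}\min\{\omega-2,\varepsilon^{-1}\}.$$

Draw $W$ and the keys $\theta_i$ as in the game, and draw the $u_i$ uniformly from the sphere, all independently. Call the instance *good* if (8) holds and $\|W\|\le3$. This event has probability $1-o(1)$ and does not involve the $u_i$.

The lower-gradient oracle returns $P^\top(\nabla_yg+\nu)$ with a fresh $\nu\sim N(0,I/m)$, so its variance is $1$. All other oracles are exact. Good instances satisfy Assumptions 1–3.

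**Step 2: a truncated run.** Stop the algorithm, with output $0$, if it attempts more than $Tn$ calls. Divide its rounds into *stages*. A stage ends with the first round that brings the number of calls in that stage to at least $n$. There are at most $T$ stages, and every point of a stage is named after fewer than $n$ calls in that stage.

In the *truncated run*, stage $j$ is answered using modified functions.

- The function $f_j$ is $f$ with $u_i=0$ and $\theta_i=0$ for $i\ge j$.
- The function $g_j$ is $g$ with $u_i=0$ for $i\ge j$ and $\theta_i=0$ for $i>j$.

Suppose that a point of stage $j$ satisfies

$$|s_i(p/\tau)|<1\ \text{ for all }i\ge j,\qquad|\kappa_j(p/\tau)|<2.\tag{10}$$

Near that point, $\phi(s_i)=\psi(s_i)=0$ for $i\ge j$, $\gamma_i=0$ for $i>j$, and $\psi(\kappa_j)=0$. Hence $(f,g)=(f_j,g_j)$ in a neighborhood of the point. If (10) holds throughout the truncated run, then by induction the true and truncated runs coincide.

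**Step 3: the keys stay hidden.** Fix $j$ and play the game with $\theta=\theta_j$. The player generates the $u_i$, the earlier keys and the algorithm's randomness privately. It then knows $f_1,\dots,f_j$, and it knows $\mathcal J$, which is constant.

The part of $g_j$ involving $\theta_j$ is $\beta(y)\langle\theta_j,w\rangle$, where

$$\beta(y)=\tau^2\,\mathrm{cut}_1(t/\tau)\,\gamma_j(p/\tau)\,\chi\big(\|w\|/(R_0\tau)\big)$$

and $\gamma_j$ is the truncated gate. The player knows this function. It satisfies $|\beta|\le C\tau^2$ and $\|\nabla\beta\|\le C\tau$, and it vanishes for $\|w\|>2R_0\tau$. At a point of stage $j$, the player chooses

$$\pi=\ell(w)\,w,\qquad\beta=\beta(y),\qquad b=\frac{\nabla\beta(y)}{\eta\,\ell(w)}.$$

Since $\ell$ is bounded below wherever $\nabla\beta\ne0$, these choices are admissible for large $C_2$.

Using $\nabla\ell=-\ell^3w$, differentiation gives

$$\nabla_yg_j=\eta W\pi+\beta\theta_j+\cdots,\qquad\nabla^2_{yy}g_j\,v=\eta\ell\,\big(W(I-\pi\pi^\top)v+\langle b,v\rangle\theta_j\big)+\cdots.$$

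The omitted terms depend on $(W,\theta_j)$ only through the scalars $w^\top Ww$, $v^\top Ww$, $\langle\theta_j,w\rangle$ and $\langle\theta_j,v\rangle$. The game reveals all four. Thus each oracle call is simulated by one game call, a dummy call if the answer is already known. Earlier stages are simulated in the same way with $b=0$ and $\beta=0$, so they are uncharged.

Fix $l\le n+1$, and stop the game when the $l$-th point of stage $j$ is named. If no such point is named before $n$ charged calls have been made, stop within that budget with an arbitrary output. Case (G2) of Lemma 3 applies with $\sqrt\iota=1/(2R_0)$. Since $\|\mathrm{cut}_{R_0}\|\le2R_0$, it gives $|\kappa_j|\le1+o_P(1)$ at that point.

A union bound over $j$ and $l$ shows that the second condition in (10) holds throughout the run with probability $1-o(1)$.

**Step 4: the links stay hidden.** The truncated run up to the end of stage $i$ is independent of $u_i$. By Chebyshev's inequality, each point named by then satisfies $|s_i|\ge1$ with probability at most $4R^2/d$.

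Neither the truncated output $\hat x$ nor $g$ involves $u_T$. On good instances, the same bound therefore applies to $s_T(p^*(\hat x)/\tau)$. By the choice of $d$, all these events together have probability at most $1/4$.

**Step 5: conclusion.** By Steps 2–4 and Lemma 5, with probability at least $3/4-o(1)$ the instance is good and the stopped algorithm returns a point with

$$\|\nabla\Phi(\hat x)\|^2\ge\tau^2/4=4\varepsilon.$$

Suppose the original algorithm makes at most $Tn/8$ calls in expectation on every good instance. By Markov's inequality, stopping changes its output with probability at most $1/8$. For large $m$, some good instance therefore has $\|\nabla\Phi(\hat x)\|^2\ge4\varepsilon$ with probability at least $1/2$. On that instance the output is not $\varepsilon$-stationary. ∎

#### Proof of Theorem 3

Take $K=\lceil(2C_1+1)/\varepsilon\rceil$ in Lemma 6. For a parameter $\vartheta\in(0,1)$, we construct directions with

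$$\mathbb Ee_k^2\le C\vartheta\,(1+\mathbb ES)\qquad\text{for all }k<K.\tag{11}$$

In both constructions all second moments are finite, by induction on $k$. Choosing $\vartheta=\Theta(\varepsilon)$ with $C_1CK\vartheta\le1/2$ then gives $\mathbb ES\le2C_1+1$. A uniformly random iterate is therefore $\varepsilon$-stationary.

**Part (i).** In one round, lift the projected gradients by $P$, query the JVP at $P^\top z^k$, and use Nest for the HVP. Since $\mathbb E[PP^\top]=I$ and $\mathbb E[(PP^\top)^2]\preceq\omega I$, Lemma 2 shows that the three directions are unbiased with conditional variance at most $C\omega^2(1+Y_k^2+Z_k^2)$.

Averaging $\lceil\omega^2/\vartheta\rceil$ rounds gives (11). The total cost is $\mathcal O(K\omega^2/\vartheta)=\mathcal O(\omega^2\varepsilon^{-2})$. The argument applies unchanged to the multilayer product space.

**Part (ii).** Constants may now depend on $\rho$. At any point we can compute the following.

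- The vector $\nabla_yf$ and any adjoint JVP are obtained exactly from two rounds, because the two subspaces span $\mathbb R^m$ almost surely.
- By Theorem 1(ii), $\mathcal O(\vartheta^{-1/\alpha})$ calls give an unbiased estimate of $\mathcal Hv$ with variance at most $C\vartheta\|v\|^2$.
- To estimate $\mathcal Jz$, set $z_0=z$ and $z_{i+1}=(I-\Pi_i)z_i$, and sum the products $\mathcal J\Pi_iz_i$. Since $\mathbb E\|z_i\|^2=(1-\rho)^i\|z\|^2$, a total of $\mathcal O(1+\log(1/\vartheta))$ calls gives mean squared error at most $C\vartheta\|z\|^2$.

These estimates give (11) for $D_x$ and $D_z$.

It remains to track $D_y=\nabla_yg$. Initialize its estimate with the average of $\lceil1/\vartheta\rceil$ lifted samples from separate rounds. After step $k$, divide the segment traveled into $l_k=1+\lfloor\|\Delta_k\|/\sqrt\vartheta\rfloor$ equal pieces, each with displacement $(v_x,v_y)$. At a uniformly random point of each piece, estimate $\mathcal J^\top v_x+\mathcal Hv_y$ as above, and add the results to the running estimate.

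By the fundamental theorem of calculus, this update is conditionally unbiased for the change in $\nabla_yg$. Since $\nabla^2g$ is Lipschitz and each piece has length at most $\sqrt\vartheta$, its conditional variance is at most $C\vartheta\|\Delta_k\|^2$. The tracking error is thus a martingale with mean square at most

$$C\vartheta\Big(1+\sum_{i<k}\mathbb E\|\Delta_i\|^2\Big).$$

This completes the proof of (11).

Finally, $l_k\le2+\|\Delta_k\|^2/\vartheta$, so $\mathbb E\sum_kl_k\le2K+\mathbb ES/\vartheta=\mathcal O(1/\varepsilon)$. Each piece and each iteration costs $\mathcal O(\varepsilon^{-1/\alpha})$ calls. The expected total is $\mathcal O(\varepsilon^{-1-1/\alpha})$. ∎
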